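# A short proof of the uniform rate of robust kNN regression for strongly mixing data with polynomially many neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guenani, Bouabsa and Attouch state a uniform almost complete rate for a robust k nearest neighbour (kNN) estimator with estimated scale, based on strongly mixing functional data. We prove this rate from one union bound and one identity, with no comparison lemma for random bandwidths. Their printed hypotheses contain a contradictory clause. We delete it and take their covariance condition in the form used in their proof, which makes k at least a power of n determined by the mixing rate. The score is monotone, and either independent of the point of estimation or uniformly bounded. The target is evaluated at the estimated scale, or at the true scale under additional regularity. Two counterexamples show that the rate can fail for k of order log² n, and at the true scale without such regularity.

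**Keywords:** Functional data, strong mixing, kNN estimation, robust regression, almost complete convergence, entropy.

## 1. Introduction

Robust regression replaces a local mean by the zero of a locally averaged score, following Huber [11]. Scale equivariant versions for dependent observations were studied in [2]. Functional covariates were treated in [1] and, with an estimated scale, in [3].

The kNN method chooses its bandwidth from the data. In functional statistics this is usually handled by a comparison lemma, which places the estimator between two ratios with deterministic and almost equal bandwidths. See [5, 13] for independent data, and [14] for uniform rates under mixing. Guenani, Bouabsa and Attouch [10] apply this scheme to the robust estimator. Their proof of [10, Theorem 4.2] combines a comparison lemma with five conditions, a fixed-bandwidth theorem, and an expansion of kernel moments.

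We remove these three ingredients. The denominator of a kNN estimator is always at least a constant times k, so it needs no approximation. Moreover, a mesh of size $n^{-4}$ produces only polynomially many cells, and on such cells the oscillation is controlled by the Cauchy–Schwarz inequality. One union bound then covers the centre, the radius, the location and the scale together. The radius has to be known only up to a constant factor.

The statement in [10] needs the following repairs and clarifications.

1. **The number of neighbours.** The last clause of (A6) in [10] requires both $\log^2 n/k<\Psi(\log n/n)<k/\log n$ and $k\le C\log n$. Together these give $\log n<C^2$, so the printed theorem holds vacuously. Condition (20) of [10] suggests that $k\asymp\log^2 n$ was intended, but that version is false (Example 6.1). We delete the clause.
2. **The covariance condition.** Condition (A9) is printed for the largest of four covariance sums, but the proofs of [10, Lemmas 5.2 and 5.3] apply it to each sum. We assume it for the third sum. This forces k to grow like a power of n.
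3. **The scale.** The proof of [10, Lemma 5.1] does not distinguish the target at the estimated scale from the target at the true scale. We prove the rate for the former. For the latter it is false in general (Example 6.2), and true under the conditions of Proposition 4.2(b).
4. **The score.** It is written $\Gamma_z$ in [10], but the proofs there treat it as a single function. Theorem 4.1 concerns a single monotone score, possibly unbounded. Proposition 4.2(a) allows uniformly bounded monotone scores to depend arbitrarily on $z$.

Several ideas below come from earlier work. Treating a random bandwidth through a bound uniform in the bandwidth follows [6], and [12] for functional kNN estimators with independent data. Our cells are a form of bracketing [16], used for dependent kernel estimators in [7]. Uniformity in the scale, and the argument bounding the local scale estimate, follow [3]. Recent work locates kNN radii under dependence by counting points in balls [4, 9], as we do.

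Section 2 gives the definitions and hypotheses, and Section 3 two lemmas. The results are stated in Section 4 and proved in Section 5. Section 6 contains the counterexamples.

## 2. Principal hypotheses and basic definitions

### 2.1 Kolmogorov's entropy

Let $(\mathcal F,d)$ be a semi-metric space with closed balls $B(z,r)$, and let $\mathcal T\subset\mathcal F$. We write $\Psi(\varepsilon)$ for the logarithm of the least number of open $\varepsilon$-balls covering $\mathcal T$.

A sequence of events holds *almost completely* (a.co.) if the outer probabilities of their complements are summable. The notation $\xi_n=O_{a.co}(v_n)$ means that $|\xi_n|\le Cv_n$ a.co. for some $C$. The positive constants $c,C$ do not depend on $n,z,r,x,t$.

### 2.2 The kNN robust equivariant estimator

Let $X_i=(Z_i,W_i)$ be a strictly stationary sequence in $\mathcal F\times\mathbb R$, with the marginal law of $(Z,W)$. Its strong mixing coefficients satisfy $\alpha(m)\le Cm^{-a}$ for some $a>1$. Fix a version $F(w|z)$ of the conditional distribution function, and put $\varphi_z(r)=\mathbb P(Z\in B(z,r))$.

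Let $T_{n,k}(z)$ be the $k$-th smallest of the distances $d(z,Z_i)$, $i\le n$. For a kernel $L$, set
$$K_{z,r}(z')=L\Big(\frac{d(z,z')}{r}\Big),\qquad \omega_i(z)=\frac{K_{z,T_{n,k}(z)}(Z_i)}{\sum_{j\le n}K_{z,T_{n,k}(z)}(Z_j)},\qquad \hat F(w|z)=\sum_{i\le n}\omega_i(z)\mathbb I_{\{W_i\le w\}}.$$
Let $M(z)$ be the median of $F(\cdot|z)$, and $t(z)$ the median absolute deviation from $M(z)$. Define $\hat M(z)$ and $\hat t(z)$ in the same way from $\hat F(\cdot|z)$. We use lower medians.

For a monotone score $\Gamma$, put $Y_{x,t}(w)=\Gamma((w-x)/t)$ and
$$\theta(z,x,t)=\mathbb E[Y_{x,t}(W)\mid Z=z],\qquad \hat\theta_{kNN}(z,x,t)=\sum_{i\le n}\omega_i(z)Y_{x,t}(W_i).$$
The robust regression function $\vartheta(z)$ is the zero of $\theta(z,\cdot,t(z))$. The location $x$ ranges over a nonempty set $J_z\subset\mathbb R$, such as a point or an interval around $\vartheta(z)$. Put $J=\bigcup_{z\in\mathcal T}J_z$.

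### 2.3 The covariance term

With $\phi$ as in (A2) below, let $h=\phi^{-1}(k/n)$. We use only that $h\to0$ and $\phi(h)\asymp k/n$. Set
$$H=[h/A,Ah],\qquad I=[\delta/2,2b],$$
where the constants $A,\delta,b$ are fixed in (4) and (5). For a function $g$ on $\mathcal F\times\mathbb R$, write
$$S(g)=\sum_{i\le n}\big(g(X_i)-\mathbb Eg(X_i)\big),\qquad V(g)=\sum_{i,j\le n}|\operatorname{cov}(g(X_i),g(X_j))|.$$
The four covariance sums of [10] are
$$\eta_{n,1}^2=\sup V(\mathbb I_{B(z,r)}Y_{x,t}),\qquad \eta_{n,2}^2=\sup\frac{V(K_{z,r}Y_{x,t})}{(\mathbb EK_{z,r}(Z))^2},$$
$$\eta_{n,3}^2=\sup V(\mathbb I_{B(z,r)}),\qquad \eta_{n,4}^2=\sup\frac{V(K_{z,r})}{(\mathbb EK_{z,r}(Z))^2},$$
and $\eta_n=\max_j\eta_{n,j}$. In [10] the centre, the bandwidth of order $h$, the location and the scale are left free in these sums. To obtain a deterministic sequence, we take the suprema over $z\in\mathcal T$, $r\in H$, $x\in J_z$ and $t\in I$.

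### 2.4 Hypotheses

- **(A1)** For $z\in\mathcal T$, $\varphi_z(0)=0$ and $\varphi_z(r)>0$ for $r>0$.
- **(A2)** There are a function $\phi$, a bounded function $f>0$ and $\kappa,\rho>0$ such that, as $r\to0$, we have $\phi(r)\to0$, $\phi(ur)/\phi(r)\to u^\kappa$ for every $u>0$, and $\sup_{z\in\mathcal T}|\varphi_z(r)/\phi(r)-f(z)|=O(r^\rho)$.
- **(A3)** $L$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz and $c\le L\le C$.
- **(A4)** For some $\beta>0$, $|\theta(z',x,t)-\theta(z,x,t)|\le Cd(z,z')^\beta$ whenever $z\in\mathcal T$, $d(z,z')\le c$, $x\in J_z$ and $t\in I$.
- **(A5)** $\mathbb E[|Y_{x,t}(W)|^m\mid Z=z']\le Cm!$ for all $m\ge2$, $z'\in\mathcal F$, $x\in J$ and $t\in I$.
- **(A6)** The functions $\varphi_z$, $z\in\mathcal T$, are uniformly Lipschitz on some interval $[0,c]$, and $k/n\to0$.
- **(A7)** $\sum_n\exp\{(1-\varpi)\Psi(\log n/n)\}<\infty$ for some $\varpi>1$.
- **(A8)** $\mathcal T$ is compact. For each $w$, $F(w|\cdot)$ is uniformly continuous near $\mathcal T$. The functions $F(\cdot|z)$, $z\in\mathcal T$, are uniformly equicontinuous.
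- **(A9)** For some $p>2$ and $q=(a+1)p/(a+p)$, we have $\eta_{n,3}^{-q}=o(n^{-\nu})$ with $\nu$ large enough. Any $\nu>4\kappa+27$ will do.

**Comments on the hypotheses**

The numbering is that of [10], where $\kappa,\beta,\nu$ are called $\alpha,\beta_1,\theta$. The arithmetic mixing rate is implicit there, in the exponent $q$ and in the use of the Fuk–Nagaev inequality. We state (A4) and (A5) on the ranges where [10] uses them: at observations near $\mathcal T$, and at the possible values of $\hat t(z)$.

Since $\eta_{n,3}^2\ge ck$, condition (A9) holds whenever $k^{q/2}/n^\nu\to\infty$. Thus it holds under geometric mixing for $k\ge n^{\epsilon}$, with any $\epsilon>0$.

One may also keep (A9) exactly as printed in [10] and replace the contradictory clause by $k\ge n^\epsilon$. Indeed $\eta_n^2\le Cn^3$, so the printed condition with exponent $\nu'$ gives $q\ge2\nu'/3$. Our (A9) follows once $\nu'>3\nu/\epsilon$.

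## 3. Technical tools and their proofs

In Sections 3–5, (A1)–(A9) are in force and $n$ is large. We use two classical inequalities for mixing sequences. The first is the covariance inequality
$$|\operatorname{cov}(g(X_i),g(X_j))|\le4\|g\|_\infty^2\,\alpha(|i-j|),\qquad i\ne j. \tag{1}$$
The second is Rio's Fuk–Nagaev inequality [15, Theorem 6.2 and (6.19)], [8, Proposition A.11(i)], which is also used in [10]. If $\|g\|_p\le C_0$, then for $\lambda>0$ and $s\ge1$,
$$\mathbb P(|S(g)|\ge4\lambda)\le4\Big(1+\frac{\lambda^2}{sV(g)}\Big)^{-s/2}+C\,\frac ns\Big(\frac s\lambda\Big)^q, \tag{2}$$
where $C$ depends on $g$ only through $C_0$.

**Small balls.** If $z,z'\in\mathcal T$ and $d(z,z')\le r$, then $\varphi_{z'}(2r)\ge\varphi_z(r)$. By (A2), $f(z')\ge\varphi_z(r)/\phi(2r)-Cr^\rho$, and this lower bound tends to $2^{-\kappa}f(z)$ as $r\to0$. Compactness therefore gives $\inf_{\mathcal T}f>0$. For small $r$, uniformly on $\mathcal T$, we get
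$$\varphi_z(r)\asymp\phi(r)\ge cr^{\kappa+1}, \tag{3}$$
where the last bound comes from iterating $\phi(r/2)\ge2^{-\kappa-1}\phi(r)$. By (3) and (A2), we can fix $A>1$ such that, on $\mathcal T$,
$$n\varphi_z(h/A)\le k/2,\qquad n\varphi_z(Ah)\ge2k,\qquad n\varphi_z(r)\asymp k\quad(r\in H). \tag{4}$$

**The range of scales.** By (A8), we can fix $\delta>0$ and a multiple $b$ of $\delta$ such that, for all $z\in\mathcal T$ and $w\in\mathbb R$,
$$F(w+2\delta|z)-F(w|z)\le\tfrac18,\qquad F(-b|z)\le\tfrac18,\qquad F(b|z)\ge\tfrac78. \tag{5}$$
The existence of $b$ follows from continuity in $z$ and compactness.

**The size of k.** Let $|g|\le C\,\mathbb I_{B(z,r)}$ with $z\in\mathcal T$ and $r\in H$. Use (4) at lags up to $n^{1/a}$, and (1) at larger lags. This gives $V(g)\le Ckn^{1/a}$. Since $q<2a$, we obtain $\eta_{n,3}^q\le Cnk^{q/2}$. Hence (A9) yields
$$k^{-q/2}=O(n^{1-\nu}),\qquad k\ge cn^{(\nu-1)/a},\qquad V(g)\le Ck^{3/2}\ \text{ for all such } g. \tag{6}$$

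In the two lemmas, $L$ is any kernel satisfying (A3) and $\Gamma$ is any monotone function. We take $\Theta\subset\mathbb R\times(0,\infty)$ such that $|Y_{x,t}|\le Y^*$ for $(x,t)\in\Theta$, where $Y^*(W)$ has a finite moment of order $\max(4,p)$. Put
$$\mathcal G_n=\{K_{z,r}Y_{x,t}:\ z\in\mathcal T,\ r\in H,\ (x,t)\in\Theta\},\qquad D=4\kappa+24.$$
The box kernel, the function $Y\equiv1$ and indicators of half-lines are allowed.

**Lemma 3.1.** *The class $\mathcal G_n$ can be split into $O(n^D)$ cells. Each cell has a measurable function $e$ such that $|g-g'|\le e$ for all $g,g'$ in the cell, $\|e\|_2\le C/n$ and $\|e\|_p\le C$.*

**Proof.** *The kernel.* Let $\varepsilon=n^{-4}$. The balls of radius $\varepsilon/3$ around an $\varepsilon$-separated subset of $\mathcal T$ are disjoint. By (3), a maximal such subset has $O(\varepsilon^{-\kappa-1})$ points. Adding a grid of $H$, we obtain $O(n^{4\kappa+8})$ pairs $(z_0,r_0)$ such that every $(z,r)$ is within $\varepsilon$ of one of them in both coordinates.

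By (4) and (A6), $r\ge c/n$ on $H$. If $|d(z_0,Z)-r_0|>2\varepsilon$, then $Z$ lies in both of $B(z,r)$ and $B(z_0,r_0)$ or in neither. When it lies in both, the arguments of $L$ differ by at most $2\varepsilon/r$. Thus the kernels attached to $(z_0,r_0)$ differ by at most
$$e_K=C\big(n^{-3}+\mathbb I_{\{|d(z_0,Z)-r_0|\le2\varepsilon\}}\big),$$
and $\|e_K\|_4\le C/n$ by (A6).

*The score.* Let $w_i$ be the quantiles of $W$ of orders $i/n^6$, for $0<i<n^6$. Each open interval in their complement has probability at most $n^{-6}$.

For an integer $|j|\le n^2$, the set $\{\Gamma\ge j/n\}$ is empty, all of $\mathbb R$, or a half-line with endpoint $u_j$. In the last case $\{Y_{x,t}\ge j/n\}$ is a half-line of the same type with endpoint $x+tu_j$. Classify the pairs $(x,t)$ by the signs ($+$, $0$ or $-$) of all the numbers $x+tu_j-w_i$. These signs are determined by $O(n^8)$ lines in the plane, so there are $O(n^{16})$ classes.

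Within a class, each endpoint $x+tu_j$ either equals a fixed $w_i$ or stays in one of the open intervals. Let $N$ be the union of these at most $2n^2+1$ intervals and of $\{Y^*>n\}$. Then $\mathbb P(W\in N)\le Cn^{-4}$. Outside $N$, the integer $\lfloor nY_{x,t}\rfloor$ is constant over the class. So the scores of the class differ by at most
$$e_Y=n^{-1}+2Y^*\mathbb I_N,$$
and $\|e_Y\|_2\le n^{-1}+2\|Y^*\|_4\,\mathbb P(W\in N)^{1/4}\le C/n$.

Take products of the two partitions, with $e=e_KY^*+Ce_Y$. The Cauchy–Schwarz inequality gives $\|e\|_2\le C/n$, and $e\le C(1+Y^*)$. ∎

**Lemma 3.2.** *Let $\mathcal G_n'\subset\mathcal G_n$ and $\sigma_n^2\ge\max\{k,\sup_{g\in\mathcal G_n'}V(g)\}$. Then*
$$\sup_{g\in\mathcal G_n'}|S(g)|=O_{a.co}\big(\sigma_n\sqrt{\log n}\big).$$

**Proof.** Choose $g_0\in\mathcal G_n'$ in each cell that meets $\mathcal G_n'$. For $g$ in that cell,
$$|S(g)|\le|S(g_0)|+|S(e)|+2n\,\mathbb Ee.$$
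Here $n\,\mathbb Ee\le C$ and $V(e)\le n^2\|e\|_2^2\le C\le\sigma_n^2$.

Apply (2) to the $O(n^D)$ functions $g_0$ and $e$, with $s=2(D+2)\log n$ and $\lambda=\sigma_n\sqrt{2s}$. By (6), the probability that $|S|\ge4\lambda$ for at least one of them is at most
$$Cn^D\big(3^{-s/2}+n(\log n)^{q/2}k^{-q/2}\big)\le Cn^{-2}+Cn^{D+2-\nu}(\log n)^{q/2}.$$
This is summable because $\nu>D+3$. ∎

## 4. Main result

**Theorem 4.1.** *Let $\Gamma$ be monotone, and assume (A1)–(A9) of Section 2.4. Then*
$$\sup_{z\in\mathcal T}\sup_{x\in J_z}\big|\hat\theta_{kNN}(z,x,\hat t(z))-\theta(z,x,\hat t(z))\big|
=O\Big(\phi^{-1}\Big(\frac kn\Big)^{\beta}\Big)+O_{a.co}\Bigg(\sqrt{\frac{\eta_n^2\,\Psi(\log n/n)}{n^2}}\Bigg). \tag{7}$$
*The same bound holds uniformly in $t\in I$ when $\hat t(z)$ is replaced by $t$ in both terms.*

The target does not depend on the scale if $\Gamma$ is odd, the conditional law is symmetric about $\vartheta(z)$, and $x=\vartheta(z)$. The next proposition treats the true scale more generally, as well as scores that vary with $z$. It is not used in the proof of the theorem.

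**Proposition 4.2.** *Assume (A1)–(A9).*

*(a) The bound (7) remains valid for any family of monotone scores $\Gamma_z$ with $\sup_{z,u}|\Gamma_z(u)|<\infty$, even with $\eta_{n,4}$ in place of $\eta_n$. Here (A4) is required of the functions $z'\mapsto\mathbb E[\Gamma_z((W-x)/t)\mid Z=z']$.*

*(b) Suppose also that, uniformly in $z\in\mathcal T$ and $x\in J_z$:*

- *$\theta(z,x,\cdot)$ is Lipschitz on $I$;*
- *$\sup_w|F(w|z')-F(w|z)|\le Cd(z,z')^\beta$ for $d(z,z')\le c$;*
- *$F(\cdot|z)$ has a bounded density, which is at least $c$ on $\{w:|w-M(z)|\le t(z)+c\}$.*

*Then (7) holds with the target $\theta(z,x,t(z))$.*

## 5. Proofs

### 5.1 Proof of the main result

*Step 1: the radius.* Apply Lemma 3.2 to the box kernel and $Y\equiv1$, with $\sigma_n^2=Ck^{3/2}$. By (6), $\sigma_n\sqrt{\log n}=o(k)$. So, a.co., each ball $B(z,r)$ with $z\in\mathcal T$ and $r\in H$ contains $n\varphi_z(r)+o(k)$ observations, uniformly. By (4), a.co.,
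$$T_{n,k}(z)\in H\quad\text{for all }z\in\mathcal T. \tag{8}$$

*Step 2: the identity.* Let $Y$ be a function of $w$, and $\mu(z)=\mathbb E[Y(W)\mid Z=z]$. For every $r$, with $K=K_{z,r}$,
$$\sum_{i\le n}K(Z_i)\big(Y(W_i)-\mu(z)\big)=S(KY)-\mu(z)S(K)+n\,\mathbb E\big[K(Z)(\mu(Z)-\mu(z))\big].$$
For $r\in H$ we have $n\,\mathbb EK(Z)\le Ck$. At $r=T_{n,k}(z)$ the ball contains at least $k$ observations, so $\sum_iK(Z_i)\ge ck$. Dividing by this sum, we obtain on the event (8)
$$\Big|\sum_i\omega_i(z)Y(W_i)-\mu(z)\Big|\le\frac Ck\sup_{r\in H}\Big(|S(K_{z,r}Y)|+|\mu(z)|\,|S(K_{z,r})|\Big)+C\sup_{z'\in B(z,Ah)}|\mu(z')-\mu(z)|. \tag{9}$$

*Step 3: the scale.* Use (9) with $Y=\mathbb I_{(-\infty,w]}$, for the finitely many $w\in\delta\mathbb Z$ with $|w|\le b+2\delta$. The first term is a.co. $o(1)$, by Lemma 3.2 with $\sigma_n^2=Ck^{3/2}$. The second is $o(1)$ by (A8). Hence, a.co., $|\hat F(w|z)-F(w|z)|\le1/16$ for all these $w$ and all $z\in\mathcal T$.

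By (5), $\hat F(\cdot|z)$ then gives mass more than $1/2$ to $[-b,b]$. Therefore $|\hat M(z)|\le b$ and $\hat t(z)\le2b$. The closed interval of length $\delta$ centred at $\hat M(z)$ lies in some grid interval $(w,w+2\delta]$, whose mass is at most $1/4$. Therefore $\hat t(z)\ge\delta/2$. So, a.co., $\hat t(z)\in I$ for all $z\in\mathcal T$. The same argument shows that $t(z)\in I$.

*Step 4: the rate.* The function $Y_{x,t}(w)$ is monotone in each of $x$ and $t$. Its absolute value on $J\times I$ is thus bounded by the sum $Y^*$ of its absolute values, or their limits, at the four corners. By (A5) and Fatou's lemma, $Y^*(W)$ has all moments.

Since $\mathbb EK_{z,r}(Z)\asymp k/n$, the definitions of $\eta_{n,2}$ and $\eta_{n,4}$ give, for $x\in J_z$,
$$V(K_{z,r}Y_{x,t})+V(K_{z,r})\le C(k/n)^2\eta_n^2.$$
Also $V(K_{z,r})\ge n\operatorname{Var}K_{z,r}(Z)\ge ck$. So Lemma 3.2 applies to both families with $\sigma_n=Ck\eta_n/n$. Insert it in (9), bounding $\mu$ by (A5) and the last term by (A4):
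$$\sup_{z\in\mathcal T,\ x\in J_z,\ t\in I}\big|\hat\theta_{kNN}(z,x,t)-\theta(z,x,t)\big|=O(h^\beta)+O_{a.co}\Big(\frac{\eta_n\sqrt{\log n}}{n}\Big).$$

The terms of the series in (A7) are eventually nonincreasing, hence $O(1/n)$. This gives $\log n\le C\Psi(\log n/n)$. By Step 3 we may take $t=\hat t(z)$, and (7) follows. ∎

### 5.2 Proof of Proposition 4.2

(a) Let $K=K_{z,r}$, and let $\Lambda$ be a half-line. Since $0\le K\mathbb I_\Lambda\le K$,
$$|\operatorname{cov}((K\mathbb I_\Lambda)(X_i),(K\mathbb I_\Lambda)(X_j))|\le|\operatorname{cov}(K(Z_i),K(Z_j))|+2(\mathbb EK(Z))^2.$$
Use this for $|i-j|\le n/k$, and (1) otherwise. As $k\le n$, (6) forces $a>2$, so
$$V(K\mathbb I_\Lambda)\le V(K)+Ck\le C(k/n)^2\eta_{n,4}^2.$$
Lemma 3.2 therefore bounds $|S(K\mathbb I_\Lambda)|$ and $|S(K)|$ by $O_{a.co}(k\eta_{n,4}\sqrt{\log n}/n)$, uniformly in $z,r,\Lambda$.

A monotone $Y$ with $|Y|\le1$ satisfies $Y=-1+\int_{-1}^1\mathbb I_{\{Y>y\}}\,dy$. Each level set is a half-line, empty or $\mathbb R$. So the same bound holds for $S(KY)$, simultaneously for all such $Y$. Conclude by (9) and Step 3.

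(b) The preceding bound and (9) give
$$\Delta:=\sup_{z\in\mathcal T,\,w}|\hat F(w|z)-F(w|z)|=O_{a.co}\big(h^\beta+\eta_{n,4}\sqrt{\log n}/n\big),$$
and this rate tends to zero by (6). For small $\Delta$, the lower bound on the density gives $|\hat M(z)-M(z)|\le C\Delta$.

By the upper bound on the density, the distribution functions of $|W-\hat M(z)|$ under $\hat F(\cdot|z)$ and of $|W-M(z)|$ under $F(\cdot|z)$ differ by at most $C\Delta$. The latter has slope at least $c$ near its median $t(z)$. Hence $|\hat t(z)-t(z)|\le C\Delta$. The Lipschitz condition in $t$ and (7) finish the proof. ∎

## 6. Two counterexamples

In both examples $\mathcal F=\mathcal T=\mathbb R/\mathbb Z$, the variable $Z$ is uniform, and $W$ is independent of $Z$ with a bounded, compactly supported density. Then $\varphi_z(r)=2r$ for small $r$, $\Psi(\log n/n)\sim\log n$, and (A1)–(A8) hold with $\beta=1$. The kernel is any one allowed in [10].

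**Example 6.1 (the rate fails for $k\asymp\log^2n$).** Take the following variables, all independent, for $j\in\mathbb Z$:

- integers $R_j\ge1$ with $\mathbb P(R_j>l)=\exp(-l^{1/3})$;
- $U_j$ uniform on the circle, and fair signs $\xi_j$;
- $P_j$ and $Q_j$ uniform on $[0,1]$.

The index $\ell(i)=\min\{j\le i:j+R_j>i\}$ is finite almost surely. Define the stationary sequence
$$Z_i=U_{\ell(i)}+e^{-R_{\ell(i)}}P_i,\qquad W_i=\xi_{\ell(i)}Q_i.$$
Take $\Gamma=\arctan$, $x=0$ and $k=\lceil2\log^2n\rceil$. By symmetry, $\theta(z,0,t)=0$ for all $z$ and $t$.

Put $\rho_m=\sum_{l\ge m}\exp(-l^{1/3})$. Outside an event of probability at most $\rho_m$, no $j\le0$ satisfies $j+R_j>m$. Then $(X_i)_{i\ge m}$ agrees with a function of the variables of positive index. Thus $\alpha(m)\le2\rho_m$, which decays faster than any power.

Given $(R_j)$, each $X_i$ has its unconditional law, and $X_0,X_m$ are independent unless $\ell(0)=\ell(m)$. So $|\operatorname{cov}(g(X_0),g(X_m))|\le\rho_m\operatorname{Var}g(X_0)$, and $\eta_n^2\asymp n^2/k$. The printed (A9) therefore holds with any exponent, on taking $a$ and $p$ large. We also have $\log^2n/k<\Psi(\log n/n)<k/\log n$. The rate in (7) is $O((\log n)^{-1/2})$.

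Now consider the event that $j+R_j\le1$ for all $j\le0$, that $R_1\ge k$, and that $\xi_1=1$. Its probability is at least $c\exp(-k^{1/3})$. On it, $\ell(i)=1$ for $1\le i\le k$, and these $Z_i$ lie within $e^{-k}$ of $U_1$. With conditional probability at least $1-2ne^{-k}$, no observation with $\ell(i)\ne1$ is that close.

In that case all responses with positive weight at $z=U_1$ are positive and distinct. Hence $0<\hat t(z)\le\hat M(z)$, and at least half of the weight falls on responses with $W_i/\hat t(z)\ge1$. Consequently
$$\mathbb P\Big(\sup_z|\hat\theta_{kNN}(z,0,\hat t(z))|\ge\pi/8\Big)\ge c\exp(-k^{1/3})\ge1/n$$
for large $n$. The estimator does not even converge almost completely.

**Example 6.2 (the rate fails at the true scale).** Let the observations be independent, and let $W$ have density $\frac34(|w|-1)^2$ on $[-2,2]$. Take $\Gamma(u)=u$, any $x\ne0$, and $k=\lceil\sqrt n\,\rceil$. All the hypotheses of Theorem 4.1 hold, and the rate in (7) is $O(n^{-1/4}\sqrt{\log n})$. Here
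$$M(z)=0,\qquad t(z)=1,\qquad \mathbb P(|W|\le u)=\tfrac12+\tfrac12(u-1)^3\quad(0\le u\le2).$$

Fix $z$ and put $\tau=k^{-1/6}$. Given the $Z_i$, there are $k$ positive weights, each of order $1/k$. By Chebyshev's inequality, $|\hat M(z)|\le\tau$ with probability tending to one.

The $\hat F$-mass of $[-1-2\tau,1+2\tau]$ has conditional mean $\frac12+4k^{-1/2}$ and variance of order $1/k$. By the Berry–Esseen theorem, it is below $1/2$ with probability bounded away from zero. When both events occur, $\hat t(z)>1+\tau$.

Finally, $\bar W=\sum_i\omega_i(z)W_i$ is $O_{\mathbb P}(k^{-1/2})$, and
$$\hat\theta_{kNN}(z,x,\hat t(z))-\theta(z,x,t(z))=x\big(1-1/\hat t(z)\big)+\bar W/\hat t(z).$$
So the error exceeds $cn^{-1/12}$ in absolute value with probability bounded away from zero.

## 7. Conclusions

Under (A1)–(A9) as stated here, the rate announced in [10] follows from one uniform deviation bound. That bound locates the kNN radius, confines the estimated scale and controls the stochastic error.

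The examples show that neither the regime $k\asymp\log^2n$ nor centring at the true scale can be admitted without further assumptions. We have not optimised the threshold for $\nu$. We have also not treated scores that are both unbounded and dependent on $z$.

## References

[1] Azzedine, N., Laksaci, A. and Ould Saïd, E. On robust nonparametric regression estimation for a functional regressor. *Statist. Probab. Lett.* 78 (2008), 3216–3221.

[2] Boente, G. and Fraiman, R. Robust nonparametric regression estimation for dependent observations. *Ann. Statist.* 17 (1989), 1242–1256.

[3] Boente, G. and Vahnovan, A. Strong convergence of robust equivariant nonparametric functional regression estimators. *Statist. Probab. Lett.* 100 (2015), 1–11.

[4] Bouka, S. Spatial functional k-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921 (2026).

[5] Burba, F., Ferraty, F. and Vieu, P. k-nearest neighbour method in functional nonparametric regression. *J. Nonparametr. Stat.* 21 (2009), 453–469.

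[6] Einmahl, U. and Mason, D. M. Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33 (2005), 1380–1403.

[7] Escanciano, J. C. Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951 (2020).

[8] Ferraty, F. and Vieu, P. *Nonparametric Functional Data Analysis: Theory and Practice.* Springer, 2006.

[9] Gao, Y., Hou, Y. and Lin, Z. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343 (2026).

[10] Guenani, S., Bouabsa, W. and Attouch, M. K. Robust equivariant nonparametric regression estimators for strongly mixing data using a k nearest neighbour approach. Published online 8 March 2023.

[11] Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964), 73–101.

[12] Kara, L.-Z., Laksaci, A., Rachdi, M. and Vieu, P. Data-driven kNN estimation in nonparametric functional data analysis. *J. Multivariate Anal.* 153 (2017), 176–188.

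[13] Kudraszow, N. L. and Vieu, P. Uniform consistency of kNN regressors for functional variables. *Statist. Probab. Lett.* 83 (2013), 1863–1870.

[14] Ling, N., Meng, S. and Vieu, P. Uniform consistency rate of kNN regression estimation for functional time series data. *J. Nonparametr. Stat.* 31 (2019), 451–468.

[15] Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, 2017.

[16] van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes.* Springer, 1996.
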